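# Multi-batch Reinforcement Learning: the Exact Growth Threshold for Adaptive Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the population of subjects, or crowd, in multi-batch Reinforcement Learning (RL), where each deployed policy determines how many subjects take part in the next round. The main theorem of Laroche and Tachet des Combes states that, when the policies converge, the crowd either depletes or grows geometrically. An algorithm that keeps exploring, or that reacts to the size of its crowd, need not converge.

We remove the convergence and Lipschitz assumptions and find the exact condition under which a dichotomy persists. Let $M_\beta$ be the product of the mean enrollments of the first $\beta$ policies, and $G$ the maximal enrollment per subject. For a regular sequence $\ell_\beta$, the guarantee $\log M_\beta\ge\beta\ell_\beta$ forces every surviving crowd to grow in proportion to $M_\beta$, whatever the algorithm, if and only if $\sum_\beta\exp(-G/(2e\ell_\beta))=\infty$. Below this threshold, an algorithm can keep its crowd alive at size $O(\log\beta)$ forever. We also replace the original bound on the probability of growth with the optimal one, and prove the scaling law that had been observed numerically.

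**Keywords:** Multi-Batch Reinforcement Learning, Branching Processes, Adaptive Control

# 1 Introduction

A service trained by multi-batch RL alternates between deploying a policy and retraining it. Its subjects leave, stay, or recruit others, depending on their experience. Laroche and Tachet des Combes [10] model this feedback as a branching process and analyse it when the policies converge. Their theorem asserts depletion if the limit policy enrolls at most one subject per subject on average, and either depletion or geometric growth otherwise. It leaves aside a degenerate case, and its authors ask for a tighter bound on the probability of growth. A later work [11] studies regret when the crowd is capped.

If the policies are fixed in advance, the crowd is a branching process in a *varying environment*, and much more is known. With bounded enrollments, Lyons [12] proved that a surviving population is always asymptotically proportional to the product of the means. Kersting [7] relaxed boundedness, and Iyer [6] recently characterized the possible growth scales without moment assumptions. These results rely on the independence of distinct families, which a learning algorithm destroys. Feedback has mainly been studied when the offspring law is a fixed function of the population size [8, 9], or when the population is truncated at a prescribed level, for which Zubkov [14] gave an exact extinction test. To our knowledge, no exact growth criterion was known under arbitrary feedback.

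This article contributes the following:

- We give a necessary and sufficient growth condition for the dichotomy to hold for all algorithms (Theorem 1, our main result). The critical average growth rate is $G/(2e\log\beta)$. No such threshold exists for policies fixed in advance.
- We classify the outcomes of any algorithm. This covers the degenerate case of [10] and corrects its critical case.
- We give the optimal lower bound on the probability of growth, and the near-critical limit of this probability (Theorem 2).

# 2 Adaptive Multi-Batch Process

Process 1 describes the setting. The $\sigma$-field $\mathcal F_\beta$ contains everything determined before the data of batch $\beta$ are collected, including the policy $\pi_\beta$ and the crowd $\kappa_\beta$.

> **Process 1.** **Input:** an environment, an algorithm, an initial policy $\pi_0$, an initial crowd $\kappa_0\ge1$.
>
> **for** each batch $\beta=0,1,\dots$ **do**
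>
> **Step 1:** run $\pi_\beta$ with $\kappa_\beta$ subjects. Subject $\tau$ yields a performance $\dot\rho_{\beta,\tau}$ and an enrollment $\dot g_{\beta,\tau}$.
>
> **Step 2:** set $\kappa_{\beta+1}=\sum_{\tau=1}^{\kappa_\beta}\dot g_{\beta,\tau}$.
>
> **Step 3:** choose $\pi_{\beta+1}$ from the whole history, possibly at random.

The objective after $B$ batches is $\mathcal J_B=\sum_{\beta=1}^B\sum_{\tau=1}^{\kappa_\beta}\dot\rho_{\beta,\tau}$. The crowd *survives* if $\kappa_\beta\ge1$ for all $\beta$.

**Remark 1.** *The algorithm may alternate between policies forever, deploy policies that shrink the crowd, and fall back on a safe policy when the crowd is small. An A/B test with independent random assignments counts as one mixed policy.*

# 3 Analysis

We keep only the first of the three assumptions of [10], and write $G\ge2$ for the integer denoted there by $\dot g_{max}$. All proofs are in the Appendix.

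**Assumption 1.** *Given $\mathcal F_\beta$, the pairs $(\dot\rho_{\beta,\tau},\dot g_{\beta,\tau})$ are i.i.d. in $[-1,1]\times\{0,\dots,G\}$, with a law determined by $\pi_\beta$.*

Under this law, let $m_\beta$ and $\sigma^2_\beta$ be the mean and variance of the enrollment, $a_\beta$ the probability that it differs from 1, and $\bar\rho_\beta$ the mean performance. Set

$$M_\beta=\prod_{k<\beta}m_k,\qquad W_\beta=\frac{\kappa_\beta}{M_\beta},\qquad \Gamma=\frac{G}{2e},$$

with $W_\beta=0$ when $\kappa_\beta=0$. We call the random variable $M_\beta$ the *forecast*. The sequence $W_\beta$ is a nonnegative supermartingale, so it has an almost surely finite limit $W$. Two series measure the accumulated noise:

$$H=\sum_{k\ge0}\frac{\sigma_k^2}{m_k^2\kappa_k},\qquad S_\beta=\sum_{k\ge\beta}\frac{\sigma_k^2}{m_k^2M_k}.$$

Both run over the batches with $\kappa_k\ge1$, and a term with $m_k=0$ is infinite.

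**Proposition 1.** *Almost surely on survival: (i) $S_0<\infty$; (ii) $W>0$ if and only if $H<\infty$; (iii) the crowd is eventually constant if and only if $\sum_\beta a_\beta<\infty$.*

Proposition 1 applies in particular when the enrollment converges to the constant 1, which is the degenerate case of [10]. For policies fixed in advance, the series $S_0$ is that of the survival criterion in [7, 12].

**Proposition 2.** *For every $\mathcal F_\beta$-measurable $y>0$, on $\{\kappa_\beta\ge1\}$,*

$$\mathbb P\left(W=0,\ M_\beta S_\beta\le y\mid\mathcal F_\beta\right)\le\left(\frac y{1+y}\right)^{\kappa_\beta}.$$

Proposition 2 extends Agresti's second-moment bound [1] to adaptive algorithms, and from depletion to the larger event $\{W=0\}$.

**Remark 2.** *The depletion claim of [10] fails when the limit mean equals 1, for a reason familiar from varying environments. Take enrollments in $\{0,2\}$ with $m_\beta=(\beta+4)^2/(\beta+3)^2$. The laws converge to the uniform law on $\{0,2\}$. Yet $M_\beta=(\beta+3)^2/9$ and $S_0\le4$, so the crowd grows quadratically with probability at least $1-(4/5)^{\kappa_0}$.*

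**Proposition 3.** *Almost surely on survival, there is a random sequence $\theta_\beta\sim\log\beta$ with $\sum_\beta e^{-\theta_\beta}<\infty$ such that, for all large $\beta$,*

$$\log\frac{M_\beta}{\kappa_\beta}\le\frac{\Gamma\beta}{\theta_\beta}\le\frac{\Gamma\beta}{\log\beta}.$$

Proposition 3 is the key estimate. A crowd falls behind its forecast through sampling noise, which is strong when the crowd is small, and a small noisy crowd risks depletion. The best compromise turns out to be a crowd of about $\log\beta$ subjects, each of whom enrolls nobody with probability $1/e$.

We now name the three possible outcomes, and the growth guarantees that we consider.

**Definition 1.** *The process is in the crowd depletion mode ($\mathcal{CDM}$) if the crowd does not survive. It is in the proportional crowd mode ($\mathcal{PCM}$) if $W>0$, so that $\kappa_\beta\sim WM_\beta$. It is in the lagging crowd mode ($\mathcal{LCM}$) if the crowd survives and $W=0$.*

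**Definition 2.** *A growth floor is a deterministic positive sequence $(\ell_\beta)$ such that, for large $\beta$, $\ell_\beta$ is nonincreasing and $\sqrt\beta\,\ell_\beta$ is nondecreasing. The floor is met on the event*

$$\mathcal E_\ell=\Big\{\frac1\beta\sum_{k<\beta}\log m_k\ge\ell_\beta\ \text{ for all large }\beta\Big\}.$$

**Theorem 1.** *Let $\ell$ be a growth floor, and consider the series*

$$\sum_\beta\exp\left(-\frac{G}{2e\,\ell_\beta}\right).\tag{1}$$

*(i) If (1) diverges, then for every environment and every algorithm, almost surely on $\mathcal E_\ell$, the process is in $\mathcal{CDM}$ or in $\mathcal{PCM}$.*

*(ii) If (1) converges, then for every $\kappa_0\ge1$ and $\epsilon>0$, there are a one-state environment, an initial policy and an algorithm such that, with probability at least $1-\epsilon$, the floor is met, the process is in $\mathcal{LCM}$, and $\kappa_\beta=O(\log\beta)$. Moreover, the policies of this algorithm converge in probability.*

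For example, the floor $\ell_\beta=\Gamma/(\log\beta+\zeta\log\log\beta)$ guarantees the dichotomy exactly when $\zeta\le1$. Taking $\zeta=2$ shows that the constant $\Gamma$ in Proposition 3 is optimal. Geometric growth corresponds to constant floors.

**Corollary 1.** *Almost surely on survival, $\liminf_\beta\beta^{-1}\log M_\beta>0$ implies $\mathcal{PCM}$. If moreover $m_\beta\to m_\infty>1$ and $\bar\rho_\beta\to\bar\rho_\infty$, then*

$$\frac{\kappa_{\beta+1}}{\kappa_\beta}\to m_\infty\qquad\text{and}\qquad\frac{\mathcal J_B}{M_B}\to\frac{m_\infty}{m_\infty-1}\,W\bar\rho_\infty .$$

Corollary 1 recovers the geometric mode of [10], with its exact normalization. We turn to the probability of this mode. Fix $\mu_0\in(1,G]$ and $\sigma_0^2>0$, and let $\eta(m)=\min\{G,\ m+\sigma_0^2/m\}$. Let $\omega_s$ be the function on $[1,G]$ that equals $(1+s+\dots+s^{j-1})/j$ at each integer $j$ and is linear in between. Define

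$$q_*=\min\big\{s\in[0,1]:\ m\,\omega_s(\eta(m))\ge1\ \text{ for all }m\in[\mu_0,G]\big\}.$$

**Theorem 2.** *Suppose that $m_\beta\ge\mu_0$ and $\sigma_\beta^2\le\sigma_0^2$ almost surely for all $\beta\ge\beta_0$. Then $p_\infty=\mathbb P(\mathcal{PCM}\mid\mathcal F_{\beta_0})$ satisfies*

$$p_\infty\ \ge\ 1-q_*^{\kappa_{\beta_0}}\ \ge\ 1-\exp\left(-\frac{2\kappa_{\beta_0}\log\mu_0}{\eta(\mu_0)-1}\right).\tag{2}$$

*For all values of the parameters, some constant policy attains the first bound.*

*Consider further a sequence of such processes, with $G$ and $\sigma_0^2$ fixed, $\mu_0\to1$ and $\kappa_{\beta_0}(\mu_0-1)\to x$. If $(m_\beta-1)/(\mu_0-1)\to1$ and $\sigma_\beta^2\to\sigma_0^2$, uniformly over $\beta\ge\beta_0$ and over outcomes, then $p_\infty\to1-e^{-2x/\sigma_0^2}$.*

The hypotheses of (2) are those of Equation 11 in [10]. For $\mu_0=1.01$, $\sigma_0^2=1$, $G=3$ and $\kappa_{\beta_0}=500$, that equation is vacuous, whereas (2) gives $p_\infty\ge1-5\cdot10^{-5}$. The last statement proves the scaling suggested by the simulations in [10].

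For a single offspring law, extremal moment bounds of this type are classical [2, 4, 13], and the limit is that of Feller's diffusion [3]. Theorem 2 carries these ideas over to adaptive algorithms and one-sided constraints.

# 4 Concluding recommendations

A designer does not need the policies to converge, nor each of them to increase the crowd. It suffices to keep the running average of $\log m_\beta$ above $\Gamma/\log\beta$, which leaves room for infinitely many exploratory batches. A surviving crowd then tracks its forecast. Below the threshold, the forecast may grow almost exponentially while the crowd stays logarithmic, and the series $H$ should be monitored instead.

Risk can be budgeted in advance: an algorithm that keeps $S_0\le y$ reaches $\mathcal{PCM}$ with probability at least $1-(y/(1+y))^{\kappa_0}$. When every policy increases the crowd on average, Theorem 2 gives the exact worst-case crowd needed for a prescribed risk.

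Our threshold is a worst case over environments with bounded enrollments and i.i.d. subjects within each batch. A given environment may have a lower one.

# Appendix: Proofs

The positive constants $C$ and $c$ depend only on $G$ and may change from line to line. We use three standard facts.

- Adapted events occur infinitely often exactly when the sum of their conditional probabilities diverges, almost surely (Lévy's Borel–Cantelli lemma).
- A square-integrable martingale converges almost surely where its predictable variation is finite.
- A nonnegative adapted series converges almost surely where the series of its conditional means does.

## A.1 Estimates for one batch

Fix a batch with crowd $\kappa\ge1$, condition on the past, and drop the batch index. Let $g$ be one enrollment and $\kappa'$ the next crowd. Set

$$p=\mathbb P(g=0),\quad b=\mathbb P(g\ge2),\quad r=p^\kappa,\quad z=m\kappa,\quad X=\max(\kappa',1).$$

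Thus $a=p+b$, and $r$ is the probability of immediate depletion. Call the batch *safe* if $r\le1/e$. By Lévy's lemma,

$$\sum_\beta r_\beta<\infty\quad\text{almost surely on survival},\tag{3}$$

so a surviving crowd has finitely many unsafe batches.

In a safe batch, $z\ge1-r>1/2$. We put $\delta=\kappa'/z-1$ and $h=\mathbb E\delta^2=\sigma^2/(m^2\kappa)$. We have $\sigma^2\le\min(G^2a,Gm)$, and $m<1/2$ implies $a>1/2$. Hence $v=\kappa\sigma^2\le2G^2az$. The variable $\kappa'-z$ is a sum of independent centered terms bounded by $G$. Its third, fourth and sixth moments are therefore bounded in absolute value by $Gv$, $C(v+v^2)$ and $C(v+v^3)$. This gives

$$\mathbb E\delta^2\le\frac{Ca}z,\qquad|\mathbb E\delta^3|+\mathbb E\delta^4\le\frac{Ca}{z^2},\qquad\mathbb E\delta^6\le\frac{Ca}{z^3}.\tag{4}$$

Since $(g-1)(G-g)\ge-G\,\mathbf 1_{g=0}$, we also have $\mathbb Eg^2\le(G+1)m-G(1-p)$, that is,

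$$h\le\frac{G+1}z-\frac{G\kappa(1-p)}{z^2}-\frac1\kappa,\tag{5}$$

with equality if $g\in\{0,1,G\}$.

**Lemma 1.** *In a safe batch:*

*(a) $|\mathbb E\log(z/X)-h/2|\le Ca/z^2$ and $\mathbb E\log^2(z/X)\le C$.*

*(b) If $|\phi'(x)|\le x^{-2}$ and $|\phi''(x)|\le x^{-3}$ on $[1/2,\infty)$, then $|\mathbb E\phi(X)-\phi(z)|\le Ca/z^2$.*

*(c) $\mathbb EX^{-2}-\kappa^{-2}\le(Cp-cb)/z^2$.*

*Proof.* Let $\mathcal B=\{|\delta|>1/2\}$, so that $\mathbb P(\mathcal B)\le Ca/z^3$ by (4). Outside $\mathcal B$, we have $X=\kappa'=z(1+\delta)$.

(a) On $\mathcal B$, we use $|\log(z/X)|\le|\log z|+|\delta|$. With Taylor's formula outside $\mathcal B$, this yields

$$\left|\log(z/X)+\delta-\delta^2/2+\delta^3/3\right|\le C\delta^4+|\log z|\,\mathbf 1_{\mathcal B}$$

and $\log^2(z/X)\le C\delta^2+2(\log z)^2\mathbf 1_{\mathcal B}$. Take expectations and apply (4).

(b) The oscillation of $\phi$ is at most 2. Hence $|\phi(X)-\phi(z)-z\phi'(z)\delta|$ is at most $C\delta^6$ on $\mathcal B$. Outside $\mathcal B$, it is at most $C\delta^2/z$. Apply (4).

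(c) If $p>1/2$, the claim follows from $\mathbb EX^{-2}\le4/z^2+\mathbb P(\mathcal B)\le C/z^2$ and $b<p$.

Suppose $p\le1/2$, so that $\kappa/2\le z\le G\kappa$. Let $D$ count the subjects who enroll nobody, and let $Y=\kappa'+D\in[\kappa,G\kappa]$. Since $\mathbb EY-\kappa\ge\kappa b$,

$$\mathbb EY^{-2}\le\kappa^{-2}-2\kappa b/(G\kappa)^3.$$

Moreover $0\le Y-X\le D$, so $X^{-2}-Y^{-2}\le2D/X^3$. Given that a specified subject enrolls nobody, $X\ge\max(N,1)$ with $N\sim\mathrm{Bin}(\kappa-1,1-p)$. Hoeffding's inequality gives $\mathbb E\max(N,1)^{-3}\le C\kappa^{-3}$. Summing over subjects gives $\mathbb E[D/X^3]\le Cp/\kappa^2$, which proves (c). ∎

The next lemma bounds the lag that a batch can create in terms of the risk that it takes.

**Lemma 2.** *There is a constant $K>0$, depending only on $G$, such that the potential*

$$U_t(x)=\phi_t(x)+\frac K{x^2},\qquad\phi_t(x)=\frac{G-1}{2x}+\frac Gt\,e^{-t/x},$$

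*satisfies, for every $t\ge1$ and every safe batch,*

$$\mathbb E\left[\log(z/X)+U_t(X)\right]-U_t(\kappa)\le\frac\Gamma t+\frac{C(1+re^t)}{t^2}.\tag{6}$$

*Proof.* Uniformly in $t$, we have $|\phi_t'(x)|\le Cx^{-2}$ and $|\phi_t''(x)|\le Cx^{-3}$. Apply the three parts of Lemma 1, and take $K$ large enough to cancel the terms in $b$. The left side of (6) is then at most

$$h/2+\phi_t(z)-\phi_t(\kappa)+Cp/z^2.$$

Put $u=t/\kappa$, $w=t/z$, $\psi(u)=(1-e^{-u})/u$ and $F(w)=2w+2e^{-w}-\psi(u)w^2$. By (5), the last display is at most

$$\frac G{2t}\left[F(w)-u-2e^{-u}\right]+\frac{G\kappa(p-e^{-u})}{2z^2}+\frac{Cp}{z^2}.\tag{7}$$

We have $F'(w)=2w(\psi(w)-\psi(u))$, and $\psi$ is decreasing, so $F$ is maximal at $w=u$. There the bracket equals $ue^{-u}\le1/e$. The first term of (7) is thus at most $\Gamma/t$.

If $p=0$, the other two terms are nonpositive. Otherwise let $t'=\log(1/r)\ge1$ and $d=\max(t-t',0)$. From $p=e^{-t'/\kappa}$ and $z\ge\kappa(1-p)$, we get

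$$\kappa(p-e^{-u})\le pd,\qquad\frac p{z^2}\le\frac1{\left(2\kappa\sinh\frac{t'}{2\kappa}\right)^2}\le\frac1{t'^2}.$$

Since $t\le t'(1+d)$, these two terms sum to at most

$$\frac{C(1+d)}{t'^2}\le\frac{C(1+d)^3}{t^2}\le\frac{Ce^d}{t^2}\le\frac{C(1+re^t)}{t^2}.\qquad∎$$

## A.2 Proof of Proposition 1

In a safe batch, $h\le G/z\le2G$ and $|\mathbb E\delta^3|\le Gh/z\le2Gh$. If $h>0$, the Cauchy–Schwarz inequality gives

$$2-2\,\mathbb E\sqrt{1+\delta}=\mathbb E\big(\sqrt{1+\delta}-1\big)^2\ge\mathbb E\frac{\delta^2}{4+2\delta}\ge\frac{h^2}{4h+2\mathbb E\delta^3}\ge\frac h{4+4G}.$$

Hence $\mathbb E\sqrt{1+\delta}\le e^{-ch}$. We now use Kakutani's square-root argument [5]. Let $H_\beta$ be the sum of $h_k$ over the safe batches $k<\beta$. Then $\sqrt{W_\beta}\,e^{cH_\beta}$ is a nonnegative supermartingale, so $W_\beta=O(e^{-2cH_\beta})$ almost surely.

On survival, the unsafe batches contribute finitely many finite terms to $H$ and $S_0$. Therefore $H=\infty$ implies $W=0$. Also, $S_0=\sum_kh_kW_k$ is finite, by comparison with $\int_0^\infty e^{-2cx}dx$, since $H_\beta$ has bounded increments.

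If instead $H<\infty$, then $\sum\delta_k$ and $\sum\delta_k^2$, taken over safe batches, converge. On survival no ratio $W_{k+1}/W_k$ vanishes, and this ratio is eventually $1+\delta_k$. Thus $W>0$.

For (iii), suppose $\sum a_\beta<\infty$. Since $m_\beta\le1+Ga_\beta$, the forecast is bounded, and so is the crowd. The probabilities $\mathbb P(\kappa'\ne\kappa)\le\kappa a$ are then summable, and Lévy's lemma shows that the crowd is eventually constant. The converse follows from the same lemma and

$$a\le\mathbb E(g-1)^2\le\mathbb E(\kappa'-\kappa)^2\le G^2\kappa^2\,\mathbb P(\kappa'\ne\kappa).\qquad∎$$

## A.3 Proof of Proposition 2

Let $x>0$ and $m>0$. The Bernoulli and Cauchy–Schwarz inequalities give the one-step bound of [1]:

$$1-\mathbb E\Big(\frac x{1+x}\Big)^g\ge\mathbb E\frac g{g+x}\ge\frac{m^2}{\mathbb E[g(g+x)]}=\frac1{1+x/m+\sigma^2/m^2}.\tag{8}$$

Restarting the process at $\beta$, we may assume $\beta=0$. Fix $y'>y$, and let $\Sigma_k$ be the sum of the terms of $S_0$ with index below $k$. The first index $\nu$ with $\Sigma_{\nu+1}>y$ is a stopping time, because $\Sigma_{k+1}$ is $\mathcal F_k$-measurable. For $k\le\nu$, set

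$$y_k=M_k(y'-\Sigma_k),\qquad Z_k=\Big(\frac{y_k}{1+y_k}\Big)^{\kappa_k},$$

with $Z_k=1$ after depletion. For $k<\nu$ with $\kappa_k\ge1$, we have $y_k=y_{k+1}/m_k+\sigma_k^2/m_k^2$. By (8), $Z_{k\wedge\nu}$ is a supermartingale with values in $[0,1]$.

On $\{W=0,\ S_0\le y\}$, we have $\nu=\infty$ and $Z_k\ge\exp(-W_k/(y'-y))\to1$. This event therefore has conditional probability at most $Z_0$. Let $y'\downarrow y$. ∎

## A.4 Proof of Proposition 3

On survival, write $L_\beta=\log(M_\beta/\kappa_\beta)$, so that $L_{k+1}-L_k=\log(z_k/X_k)$.

For each integer $t\ge1$, consider the variables $\log(z_k/X_k)+U_t(X_k)-U_t(\kappa_k)$. Center them conditionally on $\mathcal F_k$, and sum them over the safe batches $k<\beta$ to obtain a martingale $N^t_\beta$. Its increments have variance at most $C$, by Lemma 1(a) and because $0\le U_t\le C$ on $[1,\infty)$. Doob's inequality gives

$$\mathbb P\Big(\max_{t\le J}\ \max_{\beta\le2^{J+1}}|N^t_\beta|>2^{2J/3}\Big)\le CJ2^{-J/3}.$$

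Almost surely, these events occur for finitely many $J$. Fix a surviving outcome with this property and with (3), and let $k_0$ exceed the index of every unsafe batch. By Lemma 2, for large $J$, all integers $1\le t\le J$ and all $k_0\le\beta'\le\beta''\le2^{J+1}$,

$$L_{\beta''}-L_{\beta'}\le(\beta''-\beta')\Big(\frac\Gamma t+\frac C{t^2}\Big)+\frac{Ce^t}{t^2}\sum_{\beta'\le k<\beta''}r_k+C2^{2J/3}.\tag{9}$$

Since (9) holds for all these $t$ at once, we may choose $t$ according to the risk actually taken. Define

$$R_j=\sum_{2^j\le k<2^{j+1}}r_k,\qquad\bar R_J=J^{-2}+\sum_{j\le J}2^{j-J}R_j,\qquad T_J=\big\lfloor\log(2^J/\bar R_J)\big\rfloor.$$

By (3), $\sum_J\bar R_J<\infty$. Hence $T_J-J\log2$ tends to infinity, and it is at most $2\log J$. In particular $J/2\le T_J\le J$ for large $J$.

Let $2^J\le\beta<2^{J+1}$ and $I=\lfloor J/8\rfloor$. For $0\le i\le I$, apply (9) between $2^{J-i}$ and $\min(2^{J-i+1},\beta)$, with $t=T_J-2i\ge T_J/2$. This interval has length at most $2^{J-i}$, and

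$$\frac1t\le\frac1{T_J}+\frac{4i}{T_J^2},\qquad e^tR_{J-i}\le2^J(2/e^2)^i.$$

Between $k_0$ and $2^{J-I}$, apply (9) with $t=1$, which contributes at most $C2^{7J/8}$. Summing, we obtain for large $\beta$

$$L_\beta\le L_{k_0}+\frac{\Gamma\beta}{T_J}+\frac{C\beta}{T_J^2}+C2^{7J/8}+CJ2^{2J/3}\le\frac{\Gamma\beta}{T_J-C_1},$$

with a constant $C_1$. Take $\theta_\beta=T_J-C_1$. Then $\theta_\beta\sim\log\beta$ and $\theta_\beta-\log\beta\to\infty$. Finally, the sum of $e^{-\theta_\beta}$ over $2^J\le\beta<2^{J+1}$ is at most $C\bar R_J$, which is summable in $J$. ∎

## A.5 Proof of Theorem 1(i) and Corollary 1

Apply Proposition 2 with $y=\kappa_\beta/\beta^2$. Its right side is at most $(1+\kappa_\beta/y)^{-1}\le\beta^{-2}$. By the Borel–Cantelli lemma and $\sigma_k^2\le Gm_k$, almost surely on $\mathcal{LCM}$ and for large $\beta$,

$$W_\beta<\beta^2S_\beta\le G\beta^2\sum_{k>\beta}\frac1{M_k}.$$

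On $\mathcal E_\ell$, for large $\beta$ and $k>\beta$, we have $\log M_k\ge k\ell_k\ge\beta\ell_\beta\sqrt{k/\beta}$. Since $\beta\ell_\beta\to\infty$, it follows that for large $\beta$,

$$\sum_{k>\beta}\frac1{M_k}\le\int_\beta^\infty e^{-\beta\ell_\beta\sqrt{x/\beta}}\,dx\le\beta e^{-\beta\ell_\beta}.$$

Combine these two bounds with Proposition 3. Almost surely on $\mathcal{LCM}\cap\mathcal E_\ell$, for large $\beta$,

$$\beta\ell_\beta\le L_\beta+\log(G\beta^3)\le\frac{\Gamma\beta}{\theta_\beta}+\log(G\beta^3)\le\frac{\Gamma\beta}{\theta_\beta-1}.$$

Then $e^{-\Gamma/\ell_\beta}\le e^{1-\theta_\beta}$, which is summable. If (1) diverges, $\mathcal{LCM}\cap\mathcal E_\ell$ must be a null event. ∎

The first claim of Corollary 1 follows by taking all constant rational floors, and it implies $\kappa_{\beta+1}/\kappa_\beta\sim m_\beta$. Since $\sum1/\kappa_\beta<\infty$, Chebyshev's inequality and Lévy's lemma show that the average performance in batch $\beta$ is $\bar\rho_\beta+o(1)$. This batch thus contributes $M_\beta(W\bar\rho_\infty+o(1))$ to the objective. We conclude with $\sum_{\beta\le B}M_\beta\sim M_B\,m_\infty/(m_\infty-1)$. ∎

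## A.6 Proof of Theorem 1(ii)

**The algorithm.** Trajectories have one step, the actions are $0,\dots,G$, and action $j$ enrolls $j$ subjects. A policy is then any law on $\{0,\dots,G\}$.

For $\beta\ge2$, let $\vartheta_\beta=\min(\Gamma/\ell_\beta,\,2\log\beta)$. This sequence is eventually nondecreasing, and $\sum e^{-\vartheta_\beta}<\infty$. Set $t_0=t_1=t_*$ and $t_\beta=\max(t_*,\lfloor\vartheta_\beta\rfloor-A)$, where $A$ and $t_*\ge1$ are chosen below. At batch $\beta$, write $t=t_\beta$, $\kappa=\kappa_\beta$ and $u=t/\kappa$.

- If $1\le\kappa<2t/3$, play action 2. We call this a *doubling* batch.
- If $\kappa\ge2t/3$, play the law $Q_u$ with mass $e^{-u}$ at $0$, mass $(u-1+e^{-u})/(G-1)$ at $G$, and the remaining mass at $1$. We call this a *regular* batch.

After depletion, output $Q_1$. The law $Q_u$ is well defined because $u+2e^{-u}\le2$ on $[0,3/2]$. Its mean is $u$, so a regular batch has $z=t$ and $r=e^{-t}$.

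**Survival and size.** The depletion probability is at most $\sum_\beta e^{-t_\beta}$. For fixed $A$, this is below $\epsilon$ when $t_*$ is large, by dominated convergence. In every batch, $z\le4t/3$ and $\mathbb Ee^{\kappa'/G}\le e^{2z/G}$. Thus $\mathbb P(\kappa'>2z+2G\log\beta)\le\beta^{-2}$, and $\kappa_\beta=O(\log\beta)$ almost surely.

**Growth of the forecast.** In a regular batch, equality holds in (5). It reads $h/2=\chi(\kappa/t)/t$, where

$$\chi(x)=\tfrac12\left[G+1-Gx(1-e^{-1/x})-1/x\right].$$

The function $\chi$ is smooth and bounded on $[2/3,\infty)$, and $\chi(1)=\Gamma$. Define $V_t(x)=\chi(x/t)/t$ for $x\ge2t/3$, and recursively $V_t(x)=V_t(2x)-\Gamma/t$ for $1\le x<2t/3$. Then $|V_t|\le C(1+\log t)/t\le C$. We claim that, for a constant $C_2$ depending only on $G$,

$$\mathbb E\left[\log(z/X)+V_t(X)\right]-V_t(\kappa)\ge\frac\Gamma t-\frac{C_2}{t^2}.\tag{10}$$

In a doubling batch, the left side equals $\Gamma/t$. In a regular batch, Lemma 1(a) gives $\mathbb E\log(z/X)\ge V_t(\kappa)-C/t^2$. Moreover,

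$$V_t(X)\ge\frac{\Gamma+\chi'(1)\delta-C\delta^2}t-C\delta^6.$$

This follows from Taylor's formula if $|\delta|\le1/3$, and from the boundedness of $V_t$ otherwise. By (4), $\mathbb EV_t(X)\ge\Gamma/t-C/t^2$, which proves (10).

Now sum (10) over the batches before $\beta$. The associated martingale has increments of bounded variance, so it is almost surely $o(\beta^{2/3})$. The potentials telescope up to $O(\log\beta)$, because $t_k$ changes value $O(\log\beta)$ times. Almost surely on survival, therefore,

$$L_\beta\ge\sum_{k<\beta}\Big(\frac\Gamma{t_k}-\frac{C_2}{t_k^2}\Big)-O(\beta^{2/3}).$$

Choose $A=2+C_2/\Gamma$. For large $k<\beta$, the summand is at least $\Gamma/(t_k+A-1)\ge\Gamma/(\vartheta_\beta-1)$. As $\vartheta_\beta\le2\log\beta$, we obtain for large $\beta$

$$\log M_\beta\ge L_\beta\ge\frac{\Gamma\beta}{\vartheta_\beta-1}-O(\beta^{2/3})\ge\frac{\Gamma\beta}{\vartheta_\beta}\ge\beta\ell_\beta.$$

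The floor is met, and $W_\beta=e^{-L_\beta}\to0$.

**Convergence of the policies.** Fix $\epsilon'\in(0,1/4)$, and consider the window of $\lceil\log_2t_\beta\rceil+2$ batches preceding a large $\beta$. By Definition 2, $t_k/t_\beta\to1$ uniformly in this window. By (4), with probability $1-O(t_\beta^{-3}\log t_\beta)$, all its regular batches have $|\delta|\le\epsilon'$.

Suppose this holds and $\kappa_\beta\ge1$. The window is too long to contain only doubling batches, and each of its regular batches is followed by a regular one. Hence $|\kappa_\beta/t_\beta-1|\le\epsilon'+o(1)$. This shows that $\pi_\beta\to Q_1$ in probability. ∎

## A.7 Proof of Theorem 2

By Corollary 1, $1-p_\infty$ is the conditional probability of depletion. The function $s\mapsto\min_{m\in[\mu_0,G]}m\,\omega_s(\eta(m))$ is continuous, nondecreasing, and equal to $\mu_0>1$ at $s=1$. Hence $q_*$ exists and $q_*<1$.

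**The bound.** For $s<1$ and integer $j$, we have $(1-s)\,\omega_s(j)=\int_s^1y^{j-1}dy$, so $\omega_s$ is convex and nonincreasing. Let $g$ satisfy the moment constraints, and let $g^*$ have the size-biased law $\mathbb P(g^*=j)=j\,\mathbb P(g=j)/m$. Then $\mathbb Eg^*\le\eta(m)$, and Jensen's inequality gives

$$\frac{1-\mathbb Es^g}{1-s}=m\,\mathbb E\,\omega_s(g^*)\ge m\,\omega_s(\eta(m)).\tag{11}$$

Thus $\mathbb Eq_*^g\le q_*$. With the convention $0^0=1$, the sequence $(q_*^{\kappa_\beta})_{\beta\ge\beta_0}$ is a supermartingale that equals 1 after depletion. This proves the first inequality of (2).

**Attainment.** If $q_*=0$, take $g\equiv G$. Otherwise some $m\in[\mu_0,G]$ satisfies $m\,\omega_{q_*}(\eta(m))=1$. Let $g^*$ have mean $\eta(m)$ and values in $\{\lfloor\eta(m)\rfloor,\lceil\eta(m)\rceil\}$. Put $\mathbb P(g=j)=m\,\mathbb P(g^*=j)/j$ for $j\ge1$. These masses sum to $m\,\omega_0(\eta(m))\le1$, and we place the remainder at 0.

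This law has mean $m$ and variance $m\eta(m)-m^2\le\sigma_0^2$. It gives equality in (11), so $\mathbb Eq_*^g=q_*$. Under the corresponding constant policy, $q_*^{\kappa_\beta}$ is a bounded martingale converging to $\mathbf 1_{\mathcal{CDM}}$. The first inequality of (2) is then an equality.

**The closed form.** Assume $q_*>0$, and let $g$ have the extremal law above. Write $\eta_0=\eta(\mu_0)>1$. The variable $\mu_0g/m\le g$ has mean $\mu_0$ and size-biased mean at most $\eta_0$. The function $x\mapsto(1-q_*^x)/x$ is convex and decreasing, so Jensen's inequality gives

$$1-q_*\ge1-\mathbb Eq_*^{\mu_0g/m}\ge\mu_0\frac{1-q_*^{\eta_0}}{\eta_0}\ge\mu_0(1-q_*)\,q_*^{(\eta_0-1)/2}.$$

The last step is the inequality $\sinh(\eta_0y)\ge\eta_0\sinh y$ at $y=\frac12\log(1/q_*)$. Hence $q_*\le\mu_0^{-2/(\eta_0-1)}$, which completes (2).

**The limit.** Since $\eta_0-1\le\sigma_0^2+o(1)$, (2) gives $\liminf p_\infty\ge1-e^{-2x/\sigma_0^2}$. Conversely, fix $\epsilon>0$ and set $\lambda=2(1+\epsilon)(\mu_0-1)/\sigma_0^2$. Far enough along the sequence, every batch $\beta\ge\beta_0$ satisfies

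$$\mathbb Ee^{-\lambda(g-1)}\ge1-\lambda(m-1)+\lambda^2\sigma^2/2-C\lambda^3\ge1.$$

Then $e^{-\lambda\kappa_\beta}$ is a bounded submartingale converging to $\mathbf 1_{\mathcal{CDM}}$, so $1-p_\infty\ge e^{-\lambda\kappa_{\beta_0}}$. Pass to the limit and let $\epsilon\to0$. ∎
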